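# The First Correction to Mean Field for Common Subsequences with Rare Conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract.** On two letters, aligning equal letters and aligning unequal letters are the same problem. On larger alphabets they separate, and we study the second one. More generally, we take two independent uniform words over a finite abelian group, and allow two letters to be aligned unless their difference lies in a given set of density $q$. We prove that, as $q\to0$, the limiting density of a longest alignment lies below its Bernoulli Matching value by $R/32+o(q^3)$. Here $R\le q^3$ is the probability that all four corners of a rectangle are forbidden. In particular, to make two long random words on $S$ letters disagree everywhere, one must delete from each a fraction $1/(4S)+1/(8S^2)+7/(64S^3)+o(S^{-3})$ of its letters. Mean field has $5$ in place of $7$. We also evaluate Boutet de Monvel's refined cavity approximations in this limit. Every fixed odd level $k\ge3$ gives the same coefficient, $1/16$, which is twice the true one.

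## I. Introduction

The Longest Common Subsequence (LCS) problem asks how many letters of two words can be paired off in order, each with an equal letter. For independent uniform words of length $n$, the expected answer divided by $n$ converges to the Chvátal–Sankoff constant [3], which is not known for any alphabet of two or more letters. The difficulty is that the matches between the two words are correlated. If they are made independent, one obtains the Bernoulli Matching model, whose constant was found by Seppäläinen [4] and, through a cavity method, by Boutet de Monvel [2]. Kiwi, Loebl and Matoušek [5] proved that the two constants are asymptotically equal for large alphabets. Simulations show a gap at finite alphabet size [2,6]; see [7] for a more recent approach to the binary case.

In [1], Boutet de Monvel observed that the shortest correlations live on the four corners of a rectangle. He proposed a hierarchy of approximations in which level $k$ keeps the correlations seen by $k$ iterations of the cavity equations. For an alphabet of size $S$, each fixed level gives a correction of order $S^{-5/2}$. The coefficient appears to diverge with $k$, while the measured gap is closer to $S^{-3/2}$.

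This raises a question. Does the binary problem have another continuation to large alphabets, in which all the rectangles can be summed exactly? If so, does the hierarchy find the sum? On two letters, complementing one word exchanges matches and mismatches, so we may equally well continue the problem by making the *mismatches* rare.

Let $\mathbb A$ be a finite abelian group of order $S$, let $D\subset\mathbb A$ be nonempty, and put $q=|D|/S$. Let the letters $X_i,Y_j$ be independent and uniform in $\mathbb A$. The cell $(i,j)$ is a *conflict* if $X_i-Y_j\in D$. Put $\epsilon_{ij}=0$ at conflicts and $\epsilon_{ij}=1$ elsewhere. The length of a longest alignment avoiding conflicts satisfies

$$L_{ij}=\max(L_{i-1,j},\,L_{i,j-1},\,L_{i-1,j-1}+\epsilon_{ij}),\qquad L_{i0}=L_{0j}=0. \tag{1}$$

By superadditivity, $\gamma=\lim \mathbb E L_{nn}/n=\sup \mathbb E L_{nn}/n$ exists. The usual LCS problem is $D=\mathbb A\setminus\{0\}$, and its complement is $D=\{0\}$. The Bernoulli Matching value is

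$$\gamma^B=\frac{2\sqrt{1-q}}{1+\sqrt{1-q}}.$$

The probability that the four corners of a given rectangle are all conflicts is

$$R=S^{-3}\,\#\{(d_1,d_2,d_3,d_4)\in D^4:\ d_1+d_4=d_2+d_3\}\le q^3 .$$

**Theorem 1.** *As $q\to0$, uniformly in $\mathbb A$ and $D$,*

$$\gamma=\gamma^B-\frac{R}{32}+o(q^3).$$

*In particular, for $D=\{0\}$ and $S\to\infty$,*

$$1-\gamma=\frac1{4S}+\frac1{8S^2}+\frac7{64S^3}+o(S^{-3}),\qquad 1-\gamma^B=\frac1{4S}+\frac1{8S^2}+\frac5{64S^3}+O(S^{-4}).$$

Let $\gamma^{(k)}$ be the level-$k$ approximation of [1], applied to this model. Its definition is recalled in Section V.

**Theorem 2.** *Fix an odd $k\ge3$. For small $q$ the level-$k$ equation has a unique root in $[0,1]$, and*

$$\gamma^{(k)}=\gamma^B-\frac{R}{16}+O_k(q^4).$$

The case $D=\{0\}$ is also a scheduling problem. If two jobs each consist of $n$ unit tasks on random machines, the optimal makespan is $2n-L_{nn}$. This is the grid formulation of Akers [8]; worst-case bounds for unit tasks are given in [9]. The same random obstacles occur in Winkler's dependent percolation [10]. We know of no earlier asymptotic formula for the optimal delay, and of no earlier exact evaluation of the first correction to Bernoulli Matching for two uniform words of equal length.

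The proof replaces the rows of the table one at a time, in the manner of Lindeberg. It uses the relation between Bernoulli Matching and the totally asymmetric exclusion process [11], and the product invariant distributions of the appendix of [1]. The correction becomes an observable near the minimum of a sum of two interfaces. The limiting picture near this minimum is related to the exclusion process seen from a second-class particle [12], and to the environment seen from a geodesic, whose convergence in exponential last-passage percolation was proved by Martin, Sly and Zhang [13]. We need control uniform over initial interfaces, and derive it in Appendix B from the Feynman–Kac method of Kipnis, Olla and Varadhan [14].

## II. The interface and its mean-field growth

Assume $q\le1/2$ and write $\delta=1-\gamma$. Aligning along the diagonal shows that $0\le\delta\le q$. Constants below never depend on $\mathbb A$ or $D$. For convenience we extend both words to independent uniform sequences indexed by $\mathbb Z$.

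A *profile* is a function $h:\mathbb Z\to\mathbb Z$ with steps $\pm1$ which equals $|x|$ for large $|x|$. Put $H(i,j)=i+j-2L_{ij}$, and define

$$h_j(x)=H(x+j,j)\quad (x\ge-j),\qquad h_j(x)=|x|\quad(x\le -j).$$

Almost surely $h_j$ is a profile.

Let $e_x$ replace $h(x)$ by $1+\min(h(x-1),h(x+1))$. When $e_x$ is applied we say that $x$ *rings*. If $x$ is a valley (a local minimum), it *flips*, rising by $2$; otherwise nothing happens. For a set $A$, the *sweep* $e_A$ applies the $e_x$, $x\in A$, from left to right. Then (1) reads

$$h_j=e_{A_j}h_{j-1},\qquad A_j=\{x:\ X_{x+j}-Y_j\in D\}.$$

Let $B$ be a two-sided random walk, independent of the words, with $B(0)=0$. Its steps $\xi_x=B(x)-B(x-1)$ equal $-1$ with probability $\rho\in[1/2,3/4]$ and $+1$ otherwise. For a profile $h$ put

$$\phi=\tfrac12(h+B),\qquad m(h,B)=\min\phi,\qquad N_K=\{x:\phi(x)\le m+K\},\qquad M=N_0,\qquad x_0=\min M .$$

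The function $\phi$ is integer valued, has steps in $\{-1,0,1\}$, and tends to $+\infty$ at both ends. Call $M$ *open* if $h(x+1)>h(x)$ whenever $x$ and $x+1$ both belong to $M$.

**Lemma 1.** *For every profile $h$, every set $A$ and every $k\ge1$,*

$$m(e_Ah,B)-m(h,B)=\mathbf 1\{M\text{ open},\ M\subset A\}, \tag{2}$$

$$\mathbb P(M\text{ open},\ |M|=k)=\rho^k(1-\rho). \tag{3}$$

*Proof.* A sweep raises each $\phi(x)$ by $0$ or $1$. So $m$ rises, by one, exactly when every site of $M$ flips. If $[a,b]$ is a maximal interval of $M$, then $h(a-1)>h(a)$ and $h(b+1)>h(b)$. Hence $a-1$ cannot flip, and the whole interval flips if and only if it lies in $A$ and $h$ ascends along it. This proves (2).

For a single site we have $m(e_xh,B)=m(h,e_xB)$, since both equal $m+\mathbf 1\{M=\{x\}\}$. Let $A$ contain each site independently with probability $\lambda<1$. Only the finitely many runs of $A$ that meet $M$ affect the new minimum. Therefore $m(e_Ah,B)=m(h,B')$, where $B'$ is obtained by sweeping $B$ from right to left.

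Let $c_x$ be the current step from $x$ to $x+1$ when this sweep reaches $x$. The pair $(c_{x-1},\xi'_{x+1})$ equals $(+1,-1)$ if $x\in A$, $\xi_x=-1$ and $c_x=+1$. Otherwise it equals $(\xi_x,c_x)$. If

$$\mathbb P(c_x=+1)=\theta=\frac{1-\rho}{1-\lambda\rho},$$

this pair has the same product law as $(c_x,\xi_x)$. The chain $(c_x)$ restarts at each site outside $A$, so it is in this stationary state. Thus $B'-B'(0)$ has the law of $B$, and each site flips with probability $\lambda\rho\theta$. Taking expectations in (2) gives

$$\sum_k\lambda^k\,\mathbb P(M\text{ open},\ |M|=k)=\frac{\lambda\rho(1-\rho)}{1-\lambda\rho},$$

and (3) follows. ∎

The essential point is that (3) does not depend on $h$.

## III. Random words versus independent conflicts

From now on we choose the slope of $B$ self-consistently:

$$\rho=\frac{1+\delta}2 .$$

**Lemma 2.** *For fixed $\mathbb A$ and $D$, $\ \mathbb E\,m(h_n,B)=\delta n+o(n)$.*

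*Proof.* Taking $x=0$ gives the upper bound.

The substitution $(X,Y)\to(-Y,-X)$ shows that $\mathbb EL_{ij}=\mathbb EL_{ji}$. By superadditivity, $2\mathbb EL_{ij}\le\gamma(i+j)$, that is, $\mathbb EH(i,j)\ge\delta(i+j)$. Since $\mathbb EB(x)=-\delta x$, we get $\mathbb E\phi(x)\ge\delta n$ for $x\ge-n$.

For $x<-n$ we have $\phi(x)\ge\phi(-n)$. For $x>4n$ we have $\phi(x)\ge(4n+B(4n))/2$, which has mean at least $\delta n$. Thus $m$ is bounded below by the minimum of $O(n)$ variables of mean at least $\delta n$. Each is a function of $O(n)$ independent variables with bounded differences. McDiarmid's inequality gives $\mathbb Em\ge\delta n-O(\sqrt{n\log n})$. ∎

Choose $n\ge q^{-2}$ so large that the error in Lemma 2 is at most $q^4n$. Let $J$ be independent and uniform on $\{0,\dots,n-1\}$. Unless stated otherwise, $M$, $N_K$ and $x_0$ now refer to $(h_J,B)$. Summing (2) over the rows gives

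$$\delta=\mathbb P(M\text{ open},\ M\subset A_{J+1})+O(q^4). \tag{4}$$

For independent conflicts, (3) would turn this into

$$\delta=F(\delta)+O(q^4),\qquad F(\delta)=\frac{q\rho(1-\rho)}{1-q\rho}.$$

The equation $\delta=F(\delta)$ is $4\delta=q(1+\delta)^2$, whose small solution is $1-\gamma^B$.

To compute the correction we need two facts about the minimizers. The first is proved in Appendix A.

**Lemma 3.** *Uniformly over profiles $h$ and $\rho\in[1/2,3/4]$, for all integers $K\ge0$ and $k,r\ge1$,*

$$(\mathbb E|N_K|^k)^{1/k}\le C_k(K+1)^3,\qquad \mathbb P\big(N_K\not\subset[x_0-r,x_0+r]\big)\le C_Kr^{-1/3}.$$

We shall combine it with a resampling bound. Changing one letter changes each $\phi(x)$ by at most $1$. Suppose an event $E$ has conditional probability at most $\alpha$ given everything except $l$ specified letters. Then, for a finite set $U$,

$$\mathbb P(U\subset N_K,\ E)\le\alpha\,\mathbb P(U\subset N_{K+2l}). \tag{5}$$

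Indeed, the event that $U\subset N_K$ for *some* values of those letters does not depend on them, and it implies $U\subset N_{K+2l}$.

Summing (5) over the position of $x_0$ gives, uniformly over distinct pairs $(y,s)$ and $(y',s')$,

$$\mathbb P(x_0+y\in A_{J+s})\le Cq,\qquad \mathbb P(x_0+y\in A_{J+s},\ x_0+y'\in A_{J+s'})\le Cq^2. \tag{6}$$

For two cells we resample their $X$ letters if their columns differ, and their $Y$ letters otherwise.

The second fact is proved in Appendix B. Write $\eta_y=h(y)-h(y-1)$ and $\omega_y=(\eta_y,\xi_y)$. A finite word of such pairs is a *bridge* if the numbers $(\eta+\xi)/2$ have nonnegative partial sums and total zero. The steps between the first and last points of $M$ form a bridge.

**Proposition 4.** *As $q\to0$, the probability that this bridge equals a given bridge of length $g\ge0$ tends to $4^{-1-g}$, uniformly in $\mathbb A$ and $D$.*

By Lemma 3 the convergence holds in total variation.

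## IV. Summation of the rectangle correlations

### Reduction to pairs of minimizers

By (5), the part of (4) with $|M|\ge4$ is at most $q^4\,\mathbb E|N_8|^4=O(q^4)$.

Fix $U$ with $|U|\le3$. Let $\Phi_U(a)$ be the indicator that $M=U$ and $M$ is open, after the letters $(X_{x+J+1})_{x\in U}$ have been replaced by $a=(a_x)_{x\in U}$. We also allow a blank letter $*$, which conflicts with nothing. For every $a$, the new minimizers lie in the original $N_6$. In particular $\Phi_U(a)=0$ unless $U\subset N_6$.

Introduce auxiliary letters, independent of everything else. The $\beta_x$ are independent and uniform. The $\alpha_x$ equal $Y'+d_x$, where $Y'$ is uniform in $\mathbb A$ and the $d_x$ are independent and uniform in $D$. Each $\alpha_x$ is uniform. Since $Y_{J+1}$ is independent of $(h_J,B)$,

$$\mathbb P(M=U,\ M\text{ open},\ U\subset A_{J+1})=q^{|U|}\,\mathbb E\Phi_U(\alpha),\qquad \sum_{|U|=k}\mathbb E\Phi_U(\beta)=\rho^k(1-\rho).$$

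For $|U|=1$, the laws of $\alpha$ and $\beta$ agree.

For larger $U$ we use the following observation. Given $a$, choose for each minimizer $y$ one optimal alignment realizing $h_J(y)$. Filling in blanks can only raise $h_J$. If the new letters block none of the chosen alignments, then $M$, the heights on $M$ and $\Phi_U$ are unchanged. An alignment uses at most one cell in each column, so a uniform letter blocks one of them with probability at most $q|N_6|$.

For $|U|=3$, comparison with $\Phi_U(*,*,*)$ therefore gives

$$\sum_{|U|=3}|\mathbb E\Phi_U(\alpha)-\mathbb E\Phi_U(\beta)|\le Cq\,\mathbb E|N_6|^4=O(q).$$

For $|U|=2$, put

$$\nabla_U(a,b)=\Phi_U(a,b)-\Phi_U(a,*)-\Phi_U(*,b)+\Phi_U(*,*).$$

Since $\alpha$ and $\beta$ have the same marginals, $\mathbb E[\Phi_U(\alpha)-\Phi_U(\beta)]=\mathbb E[\nabla_U(\alpha)-\nabla_U(\beta)]$.

Now $\nabla_U(a,b)$ vanishes unless one of the letters blocks an alignment chosen for $(*,*)$. If $a$ does so, it still vanishes unless $b$ blocks an alignment chosen for $(*,*)$ or for $(a,*)$; the other case is symmetric. Hence $\sum_U\mathbb E|\nabla_U(\beta)|\le Cq^2\,\mathbb E|N_6|^4$.

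Write $\mathbb E'$ for the average over the auxiliary letters alone. We have obtained

$$\delta=F(\delta)+q^2\,\mathbb E\Delta+O(q^4),\qquad \Delta=\sum_{|U|=2}\mathbb E'\nabla_U(\alpha),\qquad|\Delta|\le Cq|N_6|^3. \tag{7}$$

### The rectangle sum

For $U=\{x<x'\}$, let $\chi(h)$ indicate that the set of minimizers of $(h,B)$ is $U$ and is open. Define

$$\psi_{U,s}=\chi(e_{x'+s}e_{x+s}h)-\chi(e_{x+s}h)-\chi(e_{x'+s}h)+\chi(h),\qquad \Psi(h,B)=\sum_U\sum_{s\ge1}\psi_{U,s}.$$

The term $\psi_{U,s}$ belongs to a rectangle of width $w=x'-x$ and height $s$.

The *gaps* of $M$ are the distances between its consecutive points. A unit gap is ascending or descending according to the step of $h$.

**Lemma 5.** *We have $\Psi=I_1+I_2-I_3+I_4$, where the $I_i$ indicate the following events.*

1. *$M$ has gaps $(g,g',g)$ for some $g,g'\ge1$, the outer gaps descending if $g=1$ and the middle gap ascending if $g'=1$.*
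2. *The same, with ascending and descending exchanged.*
3. *$M$ has gaps $(g,g)$ for some $g\ge2$.*
4. *$|M|=1$ and $|N_1|=3$.*

*Moreover $\mathbb E\Psi(h_J,B)\to1/32$ as $q\to0$.*

*Proof.* Put $y=x+s$ and $y'=x'+s$. Note that $y'\notin U$.

Suppose first that some minimizer lies outside $\{y,y'\}$. The rings then leave $m$ unchanged and delete from $M$ the sites that flip. A site outside $M$ and adjacent to a minimizer is not a valley. It follows that $\psi_{U,s}=0$ unless $y,y'\in M$ and $y$ is a valley.

If $s\ne w$, the only possible nonzero term is $\chi(e_{y'}e_yh)$. It requires that $M=\{x,x',y,y'\}$, that both rings flip, and that $U$ be open. For $s<w$ the order is $x,y,x',y'$, and these conditions give event 1. For $s>w$ the order is $x,x',y,y'$, and they give event 2.

If $s=w$, then $y=x'$, and the only possible nonzero term is $-\chi(e_{y'}h)$. It requires that $M=\{x,y,y'\}$ with both $y$ and $y'$ valleys. This is event 3.

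Suppose next that $M\subset\{y,y'\}$. If $y'\in M$, then in each of the four configurations either $y'$ is a minimizer or $y$ is the only one. So all four terms vanish.

If $M=\{y\}$, the minimizers after $e_y$ form the set $N_1\supset\{y-1,y,y+1\}$. Only $\chi(e_{y'}e_yh)$ can be nonzero. It equals $1$ exactly when $|N_1|=3$, $y'=y+1$ and $U=\{y-1,y\}$. This is event 4.

We now apply Proposition 4. Let $u_1=1/4$ be the weight of a unit gap with prescribed orientation. For $g\ge2$, let $u_g$ be $4^{-g}$ times the number of bridges of length $g$ that are positive in their interior. This is the probability that the walk with steps $-1,0,1$, taken with probabilities $\frac14,\frac12,\frac14$, starts upward and first returns at time $g$. By recurrence, $\sum_{g\ge2}u_g=1/4$, so

$$\sum_{g\ge1}u_g=\tfrac12 .$$

Consequently

$$\mathbb E(I_1+I_2-I_3)\to\frac14\Big(2\cdot\frac12\sum_{g\ge1}u_g^2-\sum_{g\ge2}u_g^2\Big)=\frac{u_1^2}4=\frac1{64}.$$

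Finally, flipping $B$ at the unique minimizer preserves probability. It maps event 4 bijectively onto the event that $M$ has gaps $(1,1)$, first descending and then ascending. Hence $\mathbb EI_4\to4^{-3}=1/64$. ∎

### Proof of Theorem 1

We claim that

$$\mathbb E\Delta=\frac R{q^2}\,\mathbb E\Psi(h_J,B)+o(q). \tag{8}$$

Fix $r$ and put $l=2r+3$. Let $E$ be the event that

- $J\ge l$ and $N_6\subset[x_0-r,x_0+r]$;
- no site of $[x_0-2l,x_0+2l]$ rings in rows $J-l+1,\dots,J$.

By Lemma 3 and (6), $\mathbb P(E^c)\le Cr^{-1/3}+C_rq$. We have $|\Psi|\le2$ and $R/q^2\le q$. So, by (7) and the Cauchy–Schwarz inequality, $E^c$ contributes at most $Cq\,\mathbb P(E^c)^{1/2}$ to either expectation in (8).

On $E$, take $U=\{x,x'\}\subset N_6$. In row $J+1-s$ the two modified columns sit at the sites $x+s$ and $x'+s$. They do not affect the profile $h_{J-l}$ at sites $\le x+l$, and $x+l\ge x_0+r+3$.

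Suppose that at most one of the last $l$ rows has a conflict with $\alpha_x$ or $\alpha_{x'}$. Then at most two rings occur in the window during these rows, and each transmits information over one site only. On $[x_0-r,x_0+r]$, the modified profile is therefore obtained by applying these rings to $h_J$. This interval contains all the relevant minimizers. Thus $\nabla_U(\alpha)=\psi_{U,s}$ if both letters conflict with row $J+1-s$, and $\nabla_U(\alpha)=0$ if there is no such row. Also $\psi_{U,s}=0$ for $s>l$.

The probability that both letters conflict with a given letter is $R/q^2$, whatever that letter is. By (5), applied to two $Y$ letters, the possibility of conflicts in two different rows contributes $O_r(q^2)$ after summation over $U$. Letting $q\to0$ and then $r\to\infty$ proves (8).

Combining (7), (8) and Lemma 5 gives

$$\delta=F(\delta)+\frac R{32}+o(q^3).$$

The map $F$ has Lipschitz constant $O(q)$ and fixes $1-\gamma^B$. Hence $\delta=1-\gamma^B+R/32+o(q^3)$. For $D=\{0\}$ we have $q=1/S$ and $R=S^{-3}$, which gives the stated expansion. ∎

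## V. The level-$k$ approximations

Consider the triangle of cells $1\le i,j\le k$ with $i+j\ge k+1$. Following [1], give the $2k$ gradients

$$\nu_{ij}=L_{ij}-L_{i-1,j},\qquad \mu_{ij}=L_{ij}-L_{i,j-1}$$

on the staircase below it independent Bernoulli$(p)$ values, independent of the letters. Run (1) through the triangle and set $f^{(k)}(p)=\mathbb P(\nu_{kk}=1)$. The level-$k$ equation is $f^{(k)}(p)=p$, and $\gamma^{(k)}$ is twice its root. With independent conflicts, the corresponding polynomial $f^{B(k)}$ fixes $p^B=\gamma^B/2$, by the product invariance in [1].

*Proof of Theorem 2.* Expand $\nu_{kk}$ as a multilinear polynomial in the conflict indicators. Regard a set of cells as a bipartite graph on rows and columns. For a forest, the probability that all its cells are conflicts is the same in both models. Any graph with a cycle, other than a single rectangle, contains a forest with four edges. Hence

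$$f^{(k)}(p)-f^{B(k)}(p)=R\sum_{\text{rectangles}}\mathbb E\,\partial^4\nu_{kk}+O_k(q^4). \tag{9}$$

Here $\partial^4$ is the mixed difference in the four corners, with no other conflict present.

Without conflicts, (1) gives $\nu_{ij}=1-\mu_{i-1,j}$ and $\mu_{ij}=1-\nu_{i,j-1}$. So for odd $k$ the polynomial $f^{(k)}(p)$ equals $1-p+O_k(q)$, coefficient by coefficient. The root is therefore unique for small $q$. Its displacement from $p^B=1/2+O(q)$ is half of (9) evaluated at $p=1/2$, up to $O_k(q^4)$.

At $p=1/2$ the values of $H$ on the staircase form a simple symmetric walk $h$. Moreover

$$\nu_{kk}=\tfrac12\big(1-H(k,k)+H(k-1,k)\big).$$

A rectangle of width $w$ and height $s$ rings first at some site $y+s-w$, then at $y+s$ and $y-w$, and last at $y$. A final height depends on the last ring only if it is the height at $y$. The two middle rings do not influence each other, so this height depends on both only if $s=w=1$.

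For such a unit square, the fourth difference is $2$ if the four steps of $h$ around $y$ are $(-,-,+,+)$, and $0$ otherwise. Its mean is $1/8$.

There are $(k-1)/2$ unit squares on the diagonal of $(k,k)$, and $(k-3)/2$ on that of $(k-1,k)$. So the sum in (9) is $-1/16$. The root moves by $-R/32+O_k(q^4)$, and $\gamma^{(k)}$ by twice this amount. ∎

## VI. Conclusion

When conflicts are rare, the first correction to mean field is proportional to the probability of a rectangle, with a coefficient independent of the conflict rule. The correction is $q^3/32$ for $D=\{0\}$. It is asymptotically $q^3/48$ for a long interval in a much longer cyclic group, and $o(q^3)$ for a large Sidon set of small density.

Rectangles of every size enter the sum. The unit square contributes $1/64$, and the remaining rectangles contribute another $1/64$ after the cancellation in Lemma 5.

The hierarchy of [1] fails here in a way that comparing its odd levels would not reveal. Its coefficient is finite and identical at all these levels, and yet it is wrong by a factor of two. We interpret this as a matter of time scales: a fixed level covers $k$ steps, whereas the interface needs about $1/q$ steps to respond to a perturbation.

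We have not obtained a rate for the $o(q^3)$ term. Our results do not cover even levels, or the ordinary LCS problem, for which $q$ is not small.

## Appendix A. Counting the near-minimizers

We prove Lemma 3. Let $\Sigma$ be the sum of a block of $r$ steps of $B$, with $r$ large. Call the block, or the value of its sum, *typical* if $|\Sigma-\mathbb E\Sigma|\le r^{2/3}$. A block is atypical with probability at most $2e^{-r^{1/3}/2}$. The formula for ratios of binomial probabilities gives, for typical $s$,

$$\mathbb P(\Sigma=s)\le C\,\mathbb P(\Sigma=s+2i),\qquad |i|\le2r^{1/3}. \tag{A1}$$

Changing the block alters any difference $\phi(x)-\phi(y)$ by at most $r$. As in (5), it follows that

$$\mathbb P(U\subset N_K,\ \text{block atypical})\le2e^{-r^{1/3}/2}\,\mathbb P(U\subset N_{K+r}). \tag{A2}$$

**Moments.** Take $K$ large and $r=K^3$. Fix a residue class $\Gamma$ modulo $2r$. Attach to each $x\in\Gamma$ the block of $r$ steps on its left and the block on its right.

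Let $U\subset\Gamma$ with $|U|\le k$. If $U\subset N_K$, then $\phi(x)\le\phi(y)+K$ for all $x\in U$ and $y\in\Gamma\setminus U$. This last event depends on the blocks of $U$ only through their sums.

Suppose these sums are typical. Decrease each left sum, and increase each right sum, by $2(K+1)$. The set $U$ then consists of the $|U|$ strictly lowest points of $\Gamma$. By (A1), the change costs a factor of at most $C^{2k}$ in probability. The resulting events are disjoint for different $U$ of the same size.

Summing over $k$-tuples, and using (A2) for atypical blocks, we get

$$\mathbb E|N_K\cap\Gamma|^k\le C_k+4ke^{-K/2}\,\mathbb E|N_{2K^3}|^k .$$

Put $\Theta=\sup_{K\ge K_0}K^{-3}(\mathbb E|N_K|^k)^{1/k}$. This is finite, because outside a fixed interval $\phi$ is nondecreasing outward and increases at each step with probability at least $1/4$. Minkowski's inequality over the $2r$ classes gives

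$$\Theta\le C_k+C_k\,\Theta\sup_{K\ge K_0}K^9e^{-K/(2k)}.$$

For $K_0$ large, depending only on $k$, this bounds $\Theta$ independently of $h$. Smaller $K$ follow by monotonicity.

**Diameter.** Fix $x$ and condition on the steps outside the block $(x,x+r]$. Then

$$\min_{y\ge x+r}\phi(y)-\phi(x)=\frac{\Sigma-s}2$$

for some fixed $s$. The event $x\in M$ consists of a condition on the steps to the left of $x$, the inequality $\Sigma\ge s$, and the increasing event $G$ that $\phi\ge\phi(x)$ on the block. On this event, a point of $N_K$ at or beyond $x+r$ forces $\Sigma\le s+2K$.

Since $\mathbb P(G\mid\Sigma=s')$ is nondecreasing in $s'$, (A1) gives, for typical $s'$,

$$\mathbb P(G,\ \Sigma=s')\le Cr^{-1/3}\,\mathbb P(G,\ \Sigma\ge s').$$

Summing over $s'\in[s,s+2K]$ and over $x$, and adding (A2), yields the bound

$$C(K+1)r^{-1/3}\,\mathbb E|M|+2e^{-r^{1/3}/2}\,\mathbb E|N_r|\le C_Kr^{-1/3}.$$

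The left side is treated in the same way. ∎

## Appendix B. Markov process approach to local equilibrium

Let $\sigma_z$ exchange $\omega_z$ and $\omega_{z+1}$ when one is $(+,-)$ and the other is $(-,+)$, and do nothing otherwise. This involution preserves $\phi$.

Fix integers $l>|k|$, and a function $G$ of $(\omega_{x_0+y})_{-l<y\le l}$ with $|G|\le1$. Put

$$V=G-G\circ\sigma_{x_0+k}.$$

We first show that $V$ has small mean for the exclusion process, then transfer this to the words, and finally deduce Proposition 4.

### 1. The exclusion process

Let $h^t$ evolve from a profile $h^0$, the sites ringing according to independent Poisson clocks of rate one.

**Lemma 6.** *As $T\to\infty$, uniformly over $h^0$ and $\rho\in[1/2,1/2+1/T]$,*

$$\frac1T\int_0^T\mathbb EV(h^t,B)\,dt\to0 .$$

*Proof.* Put $B^T=B$, and obtain $B^t$ by applying to $B$ the rings of $(t,T]$ in reverse order. Bernoulli measures are invariant for the exclusion process [16]. So the steps of $B^t$ have the law of those of $B$, and they are independent of $h^t$. We may therefore replace $V(h^t,B)$ by $V(h^t,B^t)$.

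*Paths.* We use the standard variational description, as in [15]. A path makes unit jumps, pays $1$ per jump, and never occupies a site when that site rings. We have

$$e_zh(y)=\min_{y'\ne z}\big(h(y')+|y-y'|\big).$$

Hence $h^t(y)$ is the minimum, over paths ending at $(y,t)$, of their cost plus the value of $h^0$ at their starting point. The analogous formula holds for $B^t$.

Put $\phi^t=(h^t+B^t)/2$. Its minimum $m$ does not depend on $t$, and $\phi^s$ is nondecreasing along any path that is optimal for $h^t(y)$.

*A stationary estimate.* Fix $0<\varepsilon<1/10$ and a site $x$. Put

$$\ell=\lceil\varepsilon T\rceil,\qquad I=[x-\ell,x+\ell],\qquad I'=[x-2\ell,x+2\ell].$$

Define $V^x$ like $V$, but using the leftmost minimizer within $I'$. Let $g^t$ evolve forward, with the same clocks, from an independent symmetric random walk $g^0$. We claim that, for $a>0$,

$$\mathbb P\Big(\Big|\int_0^TV^x(g^t,B^t)\,dt\Big|>aT\Big)\le2e^{-a^2T/16}. \tag{B1}$$

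It suffices to prove this for step sequences on a large ring, and then let the ring grow. Let $\mu$ be the product law of $\omega=(\eta,\xi)$. Define

$$P_z(\omega,\omega')=\mathbf 1\{\eta'=e_z\eta,\ \xi=e_z\xi'\},\qquad\mathcal L=\sum_z(P_z-1).$$

Transitions preserve the weight $\mu$. Expanding over the sequence of rings gives

$$\mathbb E\exp\Big(\lambda\int_0^TV^x\,dt\Big)=\langle1,e^{T(\mathcal L+\lambda V^x)}1\rangle_\mu .$$

Under $e_z$, a sequence has two preimages if it has a peak at $z$, none if it has a valley, and one otherwise. On a ring, peaks and valleys are equally numerous. So the row and column sums of $\mathcal L$ vanish.

Each pair of states exchanged by $\sigma_z$ is joined by a transition of $P_z$. Hence

$$\mathcal D(f):=-\langle f,\mathcal Lf\rangle_\mu\ge\frac14\sum_z\|f-f\circ\sigma_z\|^2 .$$

The involution $\sigma$ in the definition of $V^x$ preserves $\mu$. For $\|f\|=1$ we therefore have

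$$|\langle f,V^xf\rangle_\mu|\le2\|f-f\circ\sigma\|\le4\sqrt{\mathcal D(f)}.$$

Thus $\langle f,(\mathcal L+\lambda V^x)f\rangle_\mu\le4\lambda^2$, and the exponential moment is at most $e^{4\lambda^2T}$. This proves (B1).

*A good event.* Put $\kappa=\varepsilon^2/100$. Let $W^t$ be built like $B^t$ from independent steps of mean $a$. Except with probability exponentially small in $T$,

$$\Big|W^t(y)-W^T(x)-a(y-x)-\tfrac12(1-a^2)(T-t)\Big|\le\kappa T\qquad(t\le T,\ |y-x|\le10T). \tag{B2}$$

To see this, note that monotonicity reduces it to finitely many times $t$. At each time the steps are independent, which controls the dependence on $y$. It remains to count the flips at $\lfloor T\rfloor$ consecutive sites. This count is the time integral of the number of valleys, plus a martingale with unit jumps at total rate at most $T$. At each time the valley density is exponentially concentrated around $(1-a^2)/4$. So is its time average, by Markov's inequality. The martingale is exponentially unlikely to reach a fixed multiple of $T^2$.

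Let $E_x$ be the intersection of the following events.

- **(a)** Estimate (B2) holds for $B^t$, and for two auxiliary walks with $a=\pm\varepsilon$. Also $|g^0(y)-g^0(x)|\le\kappa T$ for $|y-x|\le10T$.
- **(b)** For every replacement of the $4\ell$ steps of $g^0$ in $I'$, the resulting evolution satisfies $|\int_0^TV^x\,dt|\le8\sqrt\varepsilon\,T$.
- **(c)** Within distance $20T$ of $x$, no $\lceil5T\rceil$ consecutive sites carry a chain of rings whose times are monotone.

By (B1), event (b) fails with probability at most $2^{4\ell+1}e^{-4\varepsilon T}$. A Poisson tail bound handles (c). Hence $\mathbb P(E_x^c)\le e^{-cT}$ for large $T$, with $c=c(\varepsilon)>0$. Because of (c), the event $E_x$ depends on $B$ only through its steps within $20T$ of $x$.

*Centering at the minimizer.* Now take $x=x_0(h^0,B^0)$. Except with exponentially small probability, the clock at $x_0(h^0,B)$ rings at most $2T$ times. Since $B^0\ge B$, we then have $x\in N_{2T}(h^0,B)$. Resampling the steps of $B$ within $20T$ of a site, as in (A2), gives

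$$\sum_z\mathbb P\big(z\in N_{2T}(h^0,B),\ E_z^c\big)\le e^{-cT}\,\mathbb E|N_{\lceil 43T\rceil}|\to0 .$$

By Lemma 3, we also have $N_l(h^0,B^0)\subset I$ with probability tending to one. We may thus assume both this inclusion and $E_x$.

*Localization.* Suppose a path starts at $x'\in I$ and reaches $(y,t)$ with $|y-x'|=\ell$. Its cost is at least $W^0(x')-W^t(y)$ for each auxiliary walk. Choosing the appropriate sign of $a$, the cost is at least

$$t/2+\varepsilon^2T/2-2\kappa T .$$

On the other hand, $B^0(x')-B^t(y)\le t/2+3\kappa T$ for large $T$. If the path is optimal, $\phi$ has therefore risen along it by more than $l$.

Every optimal path to a point of $N_l(h^t,B^t)$ starts in $N_l(h^0,B^0)\subset I$. We conclude that $N_l(h^t,B^t)\subset I'$ for $t\le T$.

*Comparison.* Let $\tilde h^0$ equal $h^0$ on $I$, climb outward with slope one on $I'\setminus I$, and follow the steps of $g^0$ outside $I'$. Put $\tilde\phi^t=(\tilde h^t+B^t)/2$.

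On $I'\setminus I$ we have $\tilde\phi^0\ge\phi^0>m+l$. Outside $I'$ but within $10T$ of $x$, (a) gives

$$2\tilde\phi^0\ge2m+\ell-5\kappa T>2(m+l).$$

Take $y\in I'$. By (c), some optimal path for $\tilde h^t(y)$ starts within $10T$ of $x$. So if either $\phi^t(y)$ or $\tilde\phi^t(y)$ is at most $m+l$, a corresponding optimal path starts in $I$. There the two initial conditions agree, and it follows that $\phi^t(y)=\tilde\phi^t(y)$.

The $l$-neighbourhood of a minimizer lies in $N_l$. Hence $V(h^t,B^t)=V^x(\tilde h^t,B^t)$. By (b), the time average of this quantity is at most $8\sqrt\varepsilon$ in absolute value. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### 2. Return to the words

We show that

$$\mathbb EV(h_J,B)\to0\qquad(q\to0). \tag{B3}$$

Fix $t$ and $r$, and condition on $J$, $B$, $X$ and $Y_1,\dots,Y_J$. The subsequent rows are independent, and in each of them a given site rings with probability exactly $q$. By (6), the conditional probability that two sites of $[x_0-r,x_0+r]$ ring in a given row has expectation $O_r(q^2)$. So the sequence of rings in this window during the next $\lfloor t/q\rfloor$ rows can be coupled with Poisson clocks on $[0,t]$, with failure probability tending to zero.

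Choose $K$ large and then $r$ large. With probability close to one, the following hold:

- $x_0$ rings at most $K$ times;
- $N_{K+l}\subset[x_0-r/2,x_0+r/2]$;
- no chain of rings connects this interval to the ends of the window.

The two evolved profiles then agree on the interval. Since profiles only rise, their minimizers lie in $N_K$, so their values of $V$ agree. Therefore, with $h^0=h_J$,

$$\mathbb EV(h_{J+\lfloor t/q\rfloor},B)-\mathbb EV(h^t,B)\to0 .$$

Because $n\ge q^{-2}$, the laws of $J$ and $J+\lfloor t/q\rfloor$ differ by at most $tq$ in total variation. Average over $t\in[0,T]$, let $q\to0$, and then let $T\to\infty$. Lemma 6 gives (B3).

### 3. Identification of the limit

Take any sequence of models with $q\to0$. Along a subsequence, the steps seen from $x_0$ converge in law to a measure $\mathbb Q$. By Lemma 3, $\phi$ tends to infinity at both ends under $\mathbb Q$. Moreover, for every $K$, the piece of the configuration spanning $N_K$ converges in total variation.

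Let $\mathbb M$ be the sum of all translates of $\mathbb Q$. It is a translation-invariant $\sigma$-finite measure whose restriction to $\{x_0=0\}$ is $\mathbb Q$. By (B3), it is invariant under every $\sigma_z$.

It is also invariant under reversing the sign of any one $\xi_z$. To check this, take a cylinder event intersected with $\{0\in N_K\}$. This event and its image are contained in $\{0\in N_{K+1}\}$. They are determined by a fixed window and the piece spanning $N_{K+2}$. By Lemma 3, their $\mathbb M$-measures are the limits of the corresponding sums of probabilities over translates. Before the limit, the two sums differ by a factor of at most $\rho/(1-\rho)$, which tends to $1$.

To exchange two unequal adjacent steps $\eta_z,\eta_{z+1}$, first reset the two $\xi$'s to be their opposites, then apply $\sigma_z$, and then restore the $\xi$'s. Thus $\mathbb M$ is invariant under all finite permutations of $\eta$ and all finite changes of $\xi$.

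Write $f_+=(+,-)$ and $f_-=(-,+)$ for the two steps that leave $\phi$ constant. A bridge in which $\eta$ has $a$ positive and $b$ negative steps can be rearranged into $f_+^af_-^b$. This does not affect the condition that $\phi$ stay strictly higher outside the bridge. The probability of the bridge under $\mathbb Q$ is therefore a number $c(a,b)$. By (3), $c(0,0)=1/4$.

Choose disjoint sets $U_+,U_-\subset\mathbb Z\setminus\{0,1\}$ of sizes $a$ and $b$. Let $E$ be the event that $M=\{0\}$ and $\omega_y=f_\pm$ for $y\in U_\pm$. A finite permutation of the steps, followed by a translation, moves these flat steps to the minimum. Hence $\mathbb Q(E)=c(a,b)$.

In the same way, for large $|y|$,

$$\mathbb Q(E,\ \omega_y=f_+)=c(a+1,b),\qquad\mathbb Q(E,\ \omega_y=f_-)=c(a,b+1).$$

Reversing $\xi_y$ preserves $E$ unless $N_1$ reaches the step $y$ or beyond. The probability of this exception vanishes as $|y|\to\infty$. So, on both sides of the origin,

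$$\mathbb Q\big(E,\ \omega_y=(+,+)\big)\to c(a+1,b),\qquad\mathbb Q\big(E,\ \omega_y=(-,-)\big)\to c(a,b+1).$$

It follows that

$$c(a,b)=2c(a+1,b)+2c(a,b+1),$$

$$\mathbb E_{\mathbb Q}\big[\mathbf 1_E\,(\phi(y)-\phi(y-1))\big]\to c(a+1,b)-c(a,b+1)\qquad(y\to\pm\infty).$$

Since $0$ is the minimizer, averaging over positive $y$ shows that this last limit is nonnegative. Averaging over negative $y$ shows that it is nonpositive. Hence $c(a+1,b)=c(a,b+1)=c(a,b)/4$, and

$$c(a,b)=4^{-1-a-b}.$$

The answer does not depend on the subsequence, which proves Proposition 4. ∎
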